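# Quadratic Control Lyapunov Functions in Smooth Patching: A Limit That No Barrier Can Remove

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth patching merges a strictly compatible control Lyapunov function (CLF) and control barrier function (CBF) into one certificate. We show that choosing the CLF to be quadratic imposes a limit that no barrier can remove. Consider $k$ sufficiently weakly unstable linear oscillators with close, rationally independent frequencies, driven by one actuator under box constraints. Apart from a set of arbitrarily small volume, every state certified with a quadratic CLF has total amplitude below $2/\pi$, and a softmax barrier attains any value below $1/2$. For suitable growth rates, the certified fraction of the maximal safe stabilization region is therefore at most $2^k/(2k)!+\varepsilon$ in volume, or about $1/6$ with five states. Softmax barriers with nonquadratic CLFs exhaust the same region. For equal growth rates, a quadratic CLF cannot certify the region scaled by $1.6/\sqrt k$, whereas a quartic CLF certifies it scaled by $0.56$. Finally, for linear systems with at most one unactuated direction, every convex strict CBF has a compatible quadratic CLF. This fails with two.

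## I. Introduction

A safe stabilizing controller must bring the state to an equilibrium and respect constraints along the way. Control Lyapunov functions (CLFs) certify the first requirement [1], and control barrier functions (CBFs) certify the second [2]. The two can be used together when they are compatible, meaning that one input satisfies both inequalities.

Converse theorems relate compatible pairs to a single control Lyapunov-barrier function (CLBF) [3], [4], and [5] characterizes CLBFs that are monotone functions of a given pair. Liu and Fitzsimmons [6] gave a computational framework. They build a log-sum-exp (softmax) barrier, refine it with half-space cuts, and patch it to a CLF. The resulting CLBF certifies the entire sublevel set of the barrier, and compatibility is needed only on the boundary of that set.

In this framework the barrier adapts to the geometry, while the CLF stays simple. The CLF is quadratic in all four examples of [6], and in both sum-of-squares designs of [7]. One may hope that a sufficiently flexible barrier always compensates for this choice.

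The classical limitations of quadratic functions do not settle the question. They concern invariant ellipsoids, which for saturated single-input systems are characterized through linear feedback [8], and which nonquadratic functions can improve upon [9], [10]. After patching, the certified set is not an ellipsoid, the certificate is not quadratic, and the feedback is an arbitrary nonlinear one.

The present paper proves a bound that holds for every barrier. For a family of weakly unstable oscillators sharing one actuator, a quadratic CLF confines the certified set to an $\ell_1$ ball of amplitudes, up to a set of small volume (Theorem 1). The radius is tight within a factor $4/\pi$ (Theorem 2). The maximal region can be nearly an $\ell_\infty$ ball of amplitudes, so the loss of volume is factorial in the dimension. When the growth rates are equal, a quartic CLF removes the dependence on dimension from the scale factor (Theorem 3). We also show that, for linear systems and convex barriers, a loss first appears with two unactuated directions. Every example in [6] has at most one. We know of no earlier bound of this kind, uniform over barriers, for the framework of [6].

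## II. Preliminaries and problem formulation

### A. System description

We consider linear systems
$$
\dot y=Ay+Bv,\qquad \dot v=u, \tag{1}
$$
with state $x=(y,v)$ and unconstrained input $u$, also written $\dot x=f(x)+gu$. Every linear system whose input matrix has full column rank takes this form after a change of coordinates and a feedback transformation. We call $\dim y$ the number of *unactuated directions*. A *motion* is a pair $(y(\cdot),v(\cdot))$ on $[0,\infty)$ with $v$ continuous and $\dot y=Ay+Bv$.

### B. Safety constraints and strict compatibility

The safe set $\mathcal C_{\rm safe}$ is a polytope with the origin in its interior. Let $h$ be $C^1$ with $h(0)<1$, and suppose that $\mathcal C=\{h\le1\}$ is contained in $\mathcal C_{\rm safe}$. Then $h$ is a *strict CBF* if $h=1$ and $L_gh=0$ imply $L_fh<0$.

**Definition 1** ([6]). The function $h$ and a positive definite $C^1$ function $V$ are *strictly compatible* if:

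1. at each $x\in\mathcal C\setminus\{0\}$, some $u$ gives $\dot V<0$;
2. at each $x$ with $h(x)=1$, some $u$ gives both $\dot V<0$ and $\dot h<0$.

In this case we say that $V$ *certifies* $\mathcal C$.

By [6, Theorem 1], a certified set is the 1-sublevel set of a $C^1$ CLBF. By [6, Lemma 3], condition 2 for (1) is equivalent to the following implication, for $h(x)=1$ and $t\in[0,1]$:
$$
t\nabla V(x)+(1-t)\nabla h(x)=(p,0)\ \Longrightarrow\ \langle p,Ay+Bv\rangle<0. \tag{2}
$$

A *quadratic CLF* is a positive definite quadratic form with $L_fV<0$ at every nonzero point where $L_gV=0$. By homogeneity, a quadratic form that certifies some set is a quadratic CLF.

A *softmax barrier* is a function $h=\tau^{-1}\log\sum_j e^{\tau h_j}$, where the affine constraints $h_j\le1$ consist of those defining $\mathcal C_{\rm safe}$ and finitely many half-space cuts.

The next lemma uses the standard patching of inputs, as in [4, Proposition 1].

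**Lemma 1.** *If $V$ certifies $\mathcal C$, then every point of $\mathcal C$ starts a motion in $\mathcal C$ along which $V$ is nonincreasing.*

*Proof.* Each input in Definition 1 remains valid on a neighborhood of its point. A partition of unity gives a smooth feedback near $\mathcal C\setminus\{0\}$ with $\dot V<0$ there and $\dot h<0$ on $\{h=1\}$. Its solutions stay in $\mathcal C$. If one has a finite maximal time, it tends to the origin, and we extend it by zero. ∎

### C. Problem formulation

We ask how large a set a quadratic CLF can certify when the barrier is chosen freely. Our test systems are
$$
\dot y_j=(\lambda\beta_j+i\omega_j)y_j+\lambda\beta_jv,\quad j=1,\dots,k,\qquad \dot v=u, \tag{3}
$$
where $y_j\in\mathbb C\cong\mathbb R^2$, $v\in\mathbb R$, $\lambda>0$, and $\beta_j\in(0,1]$. The frequencies $\omega_j\in[1,2]$ are distinct, so (3) is controllable. It has $2k+1$ real states, and its safe set is the box $[-1,1]^{2k+1}$.

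Write $\langle p,y\rangle=\operatorname{Re}\sum_j\bar p_jy_j$, $\Lambda=\operatorname{diag}(\beta_j)$, and $\Omega=\operatorname{diag}(i\omega_j)$. Then $A=\lambda\Lambda+\Omega$ and $B=\lambda\beta$. Define
$$
\mathcal Z=\Big\{-\int_0^\infty e^{-tA}Bv(t)\,dt\ :\ |v(t)|\le1\Big\},\qquad \mathcal K=\mathcal Z\times[-1,1].
$$
The set $\mathcal K$ is a symmetric convex body. It lies in the safe set because $|y_j|\le1$ on $\mathcal Z$. Since $-A$ is Hurwitz, every bounded motion with $|v|\le1$ starts in $\mathcal K$. Proposition 1 below shows that $\mathcal K$ is the closure of the maximal safe stabilization region.

## III. Softmax barriers for linear systems

### A. Realizing convex sets

**Lemma 2.** *Let $\mathcal C_0\subseteq\mathcal C_{\rm safe}$ be a convex body with the origin in its interior. There are softmax barriers $h_m$ whose sets $\{h_m\le1\}$ converge to $\mathcal C_0$ in Hausdorff distance, and the following hold for large $m$.*

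*(a) Suppose that $\langle p,Ay+Bv\rangle<0$ whenever $(p,0)\ne0$ is an outer normal of $\mathcal C_0$ at $(y,v)$. Then $h_m$ is a strict CBF.*

*(b) Suppose that $V$ is a global $C^1$ CLF, and that at each point of $\partial\mathcal C_0$ some input gives $\dot V<0$ and a velocity pointing into the interior of $\mathcal C_0$. Then $h_m$ and $V$ are strictly compatible.*

*Proof.* Approximate $\mathcal C_0$ by polytopes obtained by cutting $\mathcal C_{\rm safe}$. The softmax of $N$ functions exceeds their maximum by at most $\tau^{-1}\log N$, so large temperatures give the required convergence.

Suppose that a conclusion fails for infinitely many $m$, at boundary points $x_m$ with unit outer normals $\nu_m$. Along a subsequence, $x_m\to x\in\partial\mathcal C_0$ and $\nu_m\to\nu$, an outer normal at $x$. In case (a), failure is a closed condition, so the hypothesis fails at $(x,\nu)$. In case (b), the input provided at $x$ has $\dot V<0$ and $\langle\nu,\dot x\rangle<0$, so it also works at $x_m$ for large $m$. ∎

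### B. Exhausting the maximal region

The following is a softmax version of a classical set-theoretic construction [10].

**Proposition 1.** *For system (3) and each $\alpha<1$, a softmax barrier and a $C^1$ CLF certify a set containing $\alpha\mathcal K$.*

*Proof.* Let $\mathcal K_M$ consist of the points $(-\int_0^\infty e^{-tA}Bv\,dt,\ v(0))$ with $|v|\le1$ and $v$ $M$-Lipschitz. These sets are compact and convex, and they increase with $M$ to a dense subset of $\mathcal K$. Each point of $\mathcal K_M$ starts a motion that stays in $\mathcal K_M$. Hence $\langle p,Ay+Bv\rangle\le0$ for each outer normal $(p,0)$ of $\mathcal K_M$.

Let $\mathcal E\subseteq\mathcal K$ be a sublevel set of a quadratic CLF. For $\mathcal E$ the same inequality is strict. A point of $\mathcal C_0=(1-\theta)\mathcal K_M+\theta\mathcal E$ with outer normal $(p,0)$ is the corresponding combination of points of $\mathcal K_M$ and $\mathcal E$ with that normal. So Lemma 2(a) applies. For large $M$ and small $\theta>0$, it gives a strict softmax CBF $h$ with $\alpha\mathcal K\subseteq\{h\le1\}$.

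Let $V$ be the squared gauge of $\{h\le1\}$. It is $C^1$, and $\nabla V$ is a positive multiple of $\nabla h$ on the boundary. This gives condition 2 of Definition 1, and homogeneity gives condition 1. ∎

### C. One unactuated direction

**Proposition 2.** *If $\dim y\le1$ in (1), then every convex strict CBF is strictly compatible with a quadratic CLF.*

*Proof.* If $\dim y=0$, take $V=|v|^2$ and $u=-v$. Otherwise, write $\dot y=ay+\langle c,v\rangle$. At the points of $\mathcal C$ with largest and smallest $y$, the barrier condition gives $y\dot y<0$. Scaling these points toward the origin yields constants $L,\delta>0$ such that every nonempty slice $\mathcal C_y=\{v:(y,v)\in\mathcal C\}$ contains a point $w$ with
$$
|w|\le L|y|,\qquad y(ay+\langle c,w\rangle)\le-\delta y^2.
$$
Set $V=y^2+|v+Myc|^2$ with $M=L^2/\delta$. If $v$ minimizes $V(y,\cdot)$ on $\mathcal C_y$, comparison with $w$ gives $2My\langle c,v-w\rangle\le L^2y^2$. Therefore
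$$
y(ay+\langle c,v\rangle)\le-\delta y^2/2. \tag{4}
$$
Points of $\mathcal C$ with $L_gV=0$ are such minimizers, so (4) gives condition 1.

Now assume the premise of (2). The case $t=0$ is the barrier condition. If $t>0$, the premise is a sufficient optimality condition for $v$ to minimize $V(y,\cdot)$ on $\mathcal C_y$. Convexity also gives $py=\langle x,t\nabla V+(1-t)\nabla h\rangle>0$. Thus (4) implies (2). ∎

## IV. Strict compatibility implies confinement

### A. Main result

**Theorem 1.** *Fix $k\ge1$, $\beta\in(0,1]^k$, and $\varepsilon>0$. There is $\delta>0$ such that, for each rationally independent $\omega\in[1,1+\delta]^k$, the following holds for all sufficiently small $\lambda>0$.*

*If $V$ is a quadratic CLF for (3), then every motion with $|v|\le1$ along which $V$ is nonincreasing starts at a state satisfying*
$$
\sum_{j=1}^k|y_j|\le\frac2\pi-\delta\qquad\text{or}\qquad\min_j|y_j|<\varepsilon. \tag{5}
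$$
*In particular, by Lemma 1, (5) holds throughout every set certified by a quadratic CLF, whatever the barrier.*

The threshold on $\lambda$ is independent of $V$. It is obtained by compactness, and we give no estimate for it.

The idea is that a quadratic CLF encodes a linear stabilizer, which must have gain at least about 2 on every oscillator. When the phases align, these gains add up, and the actuator cannot keep $V$ from increasing. Two features complicate the proof. The form $V$ can be arbitrarily ill-conditioned, and it can store value in the actuator state $v$ and release it later.

### B. A gain bound

Consider a sequence of systems (3) with fixed $\beta$. Let $\gamma_m$ be the minimum of 1 and the gaps between the frequencies of the $m$th system. Assume that
$$
\omega^{(m)}\to(1,\dots,1),\qquad \lambda_m/\gamma_m\to0. \tag{6}
$$

**Lemma 3.** *Let $c_m,d_m\in\mathbb R$ and $\xi_m\in\mathbb C^k$ converge to $c,d,\xi$, with $(c,d)\ne0$. Suppose that the plant $\dot y=A_my+B_mv$ with controller*
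$$
c_m\dot v+d_mv=\langle\xi_m,y\rangle
$$
*has no eigenvalue with positive real part. Then $\kappa=\xi/(d-ic)$ satisfies $\operatorname{Re}\kappa_j\le-2$ for every $j$.*

*Proof.* Put $\mu_l=\lambda_m\beta_l+i\omega_l^{(m)}$. The closed-loop characteristic polynomial is proportional to $\det(sI-A_m)\chi_m(s)$, where
$$
\chi_m(s)=c_ms+d_m-\frac{\lambda_m}2\sum_l\beta_l\Big(\frac{\bar\xi_{m,l}}{s-\mu_l}+\frac{\xi_{m,l}}{s-\bar\mu_l}\Big).
$$
Substitute $s=\mu_j+\lambda_m\beta_jz$. By (6), $z\chi_m(s)$ converges locally uniformly in $z$ to $(d+ic)z-\bar\xi_j/2$. By Hurwitz's theorem it has a zero $z_m\to\bar\kappa_j/2$. Since $\det(sI-A_m)$ vanishes at $\mu_j$, this zero gives a closed-loop eigenvalue. Its real part is $\lambda_m\beta_j(1+\operatorname{Re}z_m)$, which must be nonpositive. ∎

### C. Proof of Theorem 1

Suppose the theorem is false. For each $m$ there is then a rationally independent $\omega^{(m)}\in[1,1+1/m]^k$ for which the conclusion with $\delta=1/m$ fails at arbitrarily small $\lambda$.

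By Kronecker's theorem, there is $T_m\ge1$ such that every orbit segment of $e^{t\Omega_m}$ of duration $T_m$ is $1/m$-dense in the unit torus. Choose a failing value $\lambda_m\le\min(\gamma_m,1/T_m)/m$, so that (6) holds. Let $V_m$ and $(y_m,v_m)$ be the corresponding CLF and motion.

The motion is bounded, so it stays in $\mathcal K$. Along a subsequence, the amplitudes of $y_m(0)$ converge to some $r\in[\varepsilon,1]^k$ with
$$
\rho:=\sum_jr_j\ge2/\pi.
$$

*Step 1: Normalization.* Write
$$
V_m=\langle y,Q_my\rangle+2v\langle\ell_m,y\rangle+\eta_mv^2,
$$
and define
$$
S_m(y)=\langle y,Q_mA_my\rangle,\qquad D_m=\lambda_mQ_m,\qquad \sigma_m(x)=\langle\ell_m,y\rangle+\eta_mv.
$$
Then $\dot V_m/2=F_m+\sigma_mu$, where
$$
F_m(x)=S_m(y)+v\langle D_m\beta,y\rangle+v\langle\ell_m,A_my+B_mv\rangle.
$$
Rescale $V_m$ so that
$$
\|S_m\|+\|D_m\|+\|\sigma_m\|=1, \tag{7}
$$
and pass to a subsequence with limits $S,D,\sigma,\ell,\eta$. With $w=D\beta$, the limit of $F_m$ is
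$$
F(x)=S(y)+v\langle w,y\rangle+v\langle\ell,iy\rangle.
$$

We have
$$
\langle y,D_m\Omega_my\rangle=\lambda_mS_m(y)-\lambda_m\langle y,D_m\Lambda y\rangle=O(\lambda_m|y|^2).
$$
The left side is half the derivative of $\langle y,D_my\rangle$ along $\dot y=\Omega_my$. This derivative multiplies each quadratic monomial in $y,\bar y$, other than the $|y_j|^2$, by a number of modulus at least $\gamma_m$. By (6), $\langle y,Dy\rangle$ is therefore a nonnegative combination of the $|y_j|^2$. Hence each $w_j$ is real and nonnegative, and $w=0$ only if $D=0$.

Let $\bar S(y)$ be the mean of $S(e^{it}y)$ over one period, and let $e_j$ be the $j$th unit vector. The form $\langle y,Q_m\Omega_my\rangle$ has zero mean on each circle $e^{it}e_j$. Consequently,
$$
\bar S(e_j)=w_j. \tag{8}
$$

*Step 2: Limiting motions.* Fix any $z$ in the torus $\mathbb T_r=\{|y_j|=r_j\text{ for all }j\}$. We have $y_m(t)=e^{t\Omega_m}y_m(0)+O(\lambda_mt)$ and $\lambda_mT_m\to0$. We can therefore shift time by at most $T_m$ so that $y_m(t)\to e^{it}z$ uniformly on bounded intervals.

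After this shift, let $G_m(t)$ be half the change of $V_m$ along the motion between times $0$ and $t$. It is nonincreasing in $t$. Put $E(y,v)=v\langle\ell,y\rangle+\eta v^2/2$. Uniformly on bounded intervals,
$$
G_m(t)=\int_0^t\big[S(e^{is}z)+v_m(s)\langle w,e^{is}z\rangle\big]ds+\Big[E(e^{is}z,v_m(s))\Big]_{s=0}^{s=t}+o(1). \tag{9}
$$

*Step 3: A linear stabilizer with bounded coefficients.* Write $\sigma_m=c_m\hat\sigma_m$, where $c_m=\|\sigma_m\|>0$ and $\hat\sigma_m=\langle n_m,\cdot\rangle$ for a unit vector $n_m$. The CLF condition gives $F_m(x-\hat\sigma_m(x)n_m)\le0$. Let $F_m(\cdot,\cdot)$ be the symmetric bilinear form of $F_m$. Expanding, we obtain, for any fixed $\theta\ge0$,
$$
F_m\le\hat\sigma_mL_m,\qquad L_m(x):=2F_m(x,n_m)+(\theta-F_m(n_m))\hat\sigma_m(x).
$$
Thus the feedback $c_mu=-L_m(x)$ makes $V_m$ nonincreasing, and its closed loop has no eigenvalue with positive real part. Pass to a subsequence with limits $c$, $\hat\sigma$, and $L(x)=dv-\langle\xi,y\rangle$. Then
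$$
F\le\hat\sigma L,\qquad \sigma=c\hat\sigma. \tag{10}
$$

*Step 4: If $w\ne0$, aligned phases force growth.* We can arrange that $(c,d)\ne0$. Indeed, if $\hat\sigma$ depends on $v$, a suitable $\theta$ gives $d\ne0$. If it does not, and $c=d=0$, then (10) bounds $S(y)+v\langle w,y\rangle$ above independently of $v$, which is impossible.

Lemma 3 now shows that $\kappa=\xi/(d-ic)$ satisfies $a_j:=-\frac12\operatorname{Re}\kappa_j\ge1$.

Consider a circle $y(t)=e^{it}y$ with $v(t)=\langle\kappa,y(t)\rangle$. Along it $L=-c\dot v$, so (10) gives $F+\sigma\dot v\le0$. Equivalently,
$$
S(y(t))+\langle\kappa,y(t)\rangle\langle w,y(t)\rangle+\frac{d}{dt}E(y(t),v(t))\le0.
$$
Averaging over a period shows that the quadratic form
$$
R(y):=-\bar S(y)-\frac1{2\pi}\int_0^{2\pi}\langle\kappa,e^{it}y\rangle\langle w,e^{it}y\rangle\,dt
$$
is positive semidefinite. Put $b=\sum_jw_jr_j>0$. Direct evaluation and (8) give
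$$
R(e_j)=w_j(a_j-1),\qquad R(r)=-\bar S(r)+b\sum_ja_jr_j.
$$
Since $\sqrt R$ is a seminorm, the triangle and Cauchy–Schwarz inequalities give
$$
R(r)\le\Big(\sum_jr_j\sqrt{w_j(a_j-1)}\Big)^2\le b\sum_j(a_j-1)r_j.
$$
The unknown gains $a_j$ cancel, leaving
$$
\bar S(r)\ge b\rho\ge2b/\pi. \tag{11}
$$

*Step 5: If $w\ne0$, the actuator cannot offset this growth.* Take $z=r$ in (9), so that $\langle w,e^{it}r\rangle=b\cos t$. The mean of $|\cos t|$ is $2/\pi$. Hence (11) gives, for each fixed integer $N$ and all large $m$,
$$
-G_m(2\pi N)+b\int_0^{2\pi N}\big(|\cos t|+v_m(t)\cos t\big)\,dt\le C,
$$
where $C=1+2\max_{\mathbb T_r\times[-1,1]}|E|$. Both terms on the left are sums of nonnegative contributions from $N$ periods. Some period therefore contributes at most $C/N$.

Take a diagonal subsequence as $N\to\infty$, with $m$ growing fast enough that the errors in Step 2 tend to zero on $[0,2\pi N]$. Restart time at the selected period. Then $G_m\to0$ uniformly on $[0,2\pi]$. Along a further subsequence, $v_m\to1$ almost everywhere on $(\pi/2,3\pi/2)$.

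Apply (9) between two times at which this convergence holds. It follows that
$$
S(e^{it}r)+b\cos t+\langle\ell,ie^{it}r\rangle=0
$$
on $(\pi/2,3\pi/2)$. The left side is a trigonometric polynomial, so it vanishes identically. Its mean is $\bar S(r)>0$, a contradiction.

*Step 6: The case $w=0$.* Here $D=0$. By (8), $S$ contains no terms $|y_j|^2$, so it has zero mean on $\mathbb T_r$.

Suppose first that $\sigma=0$. Then (9) and $G_m\le0$ give $S(z)\le0$ for every $z\in\mathbb T_r$. Hence $S$ vanishes on $\mathbb T_r$. Its monomials restrict to nonzero multiples of distinct characters of the torus, so $S=0$. This contradicts (7).

Suppose next that $\sigma\ne0$. By (10), $F\le0$ on $\ker\sigma$. If $\eta=0$, this kernel contains $(i\ell,v)$ for every $v$, and $F(i\ell,v)=S(i\ell)-v|\ell|^2$ is unbounded above. Thus $\eta>0$.

By the CLF condition, the static feedback $\eta_mv=-\langle\ell_m,y\rangle$ stabilizes the $m$th plant. Lemma 3 shows that $\kappa=-\ell/\eta$ satisfies $\operatorname{Re}\kappa_j\le-2$. Restricting $F$ to $\ker\sigma$ gives
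$$
S(y)-\eta\langle\kappa,y\rangle\langle\kappa,iy\rangle\le0.
$$
This quadratic form has zero trace, so it vanishes. With $\phi(t)=\langle\kappa,e^{it}r\rangle$, formula (9) for $z=r$ becomes
$$
G_m(t)=\frac\eta2\Big[(v_m(s)-\phi(s))^2\Big]_{s=0}^{s=t}+o(1).
$$
Now $\phi(\pi)=-\phi(0)\ge2\rho\ge4/\pi>1$, while $|v_m|\le1$. By continuity, $v_m-\phi$ vanishes at some $t_m\in(0,\pi)$. Therefore
$$
G_m(\pi)-G_m(t_m)\ge\frac\eta2\Big(\frac4\pi-1\Big)^2-o(1)>0
$$
for large $m$, contradicting monotonicity. ∎

**Remark 1.** The proof uses no property of the barrier. It applies to any controller that keeps $|v|\le1$ and never lets a quadratic CLF increase, including a quadratic program with several barriers and a hard CLF constraint. It does not apply when the CLF constraint is relaxed.

## V. Certified regions with softmax barriers

### A. Quadratic CLFs

The shape of the region in Theorem 1 is attained, and its radius is correct within a factor $4/\pi$.

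**Theorem 2.** *Fix $\beta$, distinct frequencies, $\rho<1/2$, and $\alpha<1$. For all sufficiently small $\lambda$, a softmax barrier and a quadratic CLF for (3) certify a set containing $\{\sum_j|y_j|\le\rho\}\times[-\alpha,\alpha]$.*

*Proof.* Choose $a>2$ and $\rho'>\rho$ with $a\rho'<1$, and let $\kappa=-a(1,\dots,1)$. Under $v=\langle\kappa,y\rangle$, the plant matrix is an $O(\lambda)$ perturbation of $\Omega$. Its eigenvalues are
$$
i\omega_j+\lambda\beta_j(1-a/2)+O(\lambda^2)
$$
and their conjugates. So it is Hurwitz, and it is diagonal in complex coordinates $z=T_\lambda y$ with $T_\lambda\to I$.

Put $e=v-\langle\kappa,y\rangle$ and
$$
\mathcal C_0=\Big\{\sum_j|z_j|+\theta|e|\le\rho',\ |v|\le1\Big\}.
$$
For small $\lambda$ and $\theta>0$, the desired set lies in the interior of $\mathcal C_0$, and $|\langle\kappa,y\rangle|<1$ on $\mathcal C_0$.

Apply $u=\langle\kappa,\dot y\rangle-Me$, so that $\dot e=-Me$. For large $M$, the norm $\sum_j|z_j|+\theta|e|$ has negative directional derivative along the flow. At points of $\mathcal C_0$ with $v=\pm1$, the number $\pm e$ is positive and bounded away from zero, so $\pm u<0$ for large $M$. The flow thus points into the interior of $\mathcal C_0$. Apply Lemma 2(b) with any quadratic Lyapunov function of this Hurwitz closed loop. ∎

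### B. Quartic CLFs

The next construction combines first-order averaging with the fourth moment method [11].

**Theorem 3.** *Let all $\beta_j=1$, let $\omega$ be rationally independent, and fix $\alpha<1$. For all sufficiently small $\lambda$, a softmax barrier and a convex polynomial CLF of degree four certify a set containing $\{|y|\le0.4\}\times[-\alpha,\alpha]$.*

*Proof.* Put $s=\sum_j\operatorname{Re}y_j$ and $P=3|y|^2s^2-0.65s^4$. Let $\bar P$ be the mean of $P$ over independent phases. The mean of $s^2$ is $|y|^2/2$, and that of $s^4$ is at most $3|y|^4/4$. Hence $\bar P\ge(1+1/80)|y|^4$.

By rational independence, we can solve $\langle\nabla q,\Omega y\rangle=4(P-\bar P)$ monomial by monomial for a real quartic form $q$. For small $\lambda$, the function $U=|y|^4+\lambda q$ is convex and positive definite, and
$$
\dot U\le4\lambda\Big(-\frac{|y|^4}{80}+|y|^2vs+P\Big)+O\big(\lambda^2|y|^3(|y|+|v|)\big).
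$$
For small $\lambda$, this is negative at $y\ne0$ in two cases.

- If $v=-3s$, then $|y|^2vs+P=-0.65s^4\le0$.
- If $v=-\operatorname{sign}s$, $|s|\ge1/3$, and $|y|\le0.403$, use the identity $4s^4-3s^2+|s|=|s|(|s|+1)(2|s|-1)^2$. It gives $|y|^2vs+P\le(4|y|^2-0.65)s^4\le0$.

By the first case, $V=U+\mu(v+3s)^2$ is a convex global CLF for every $\mu>0$. Let $\mathcal C_0=\{V\le0.401^4,\ |v|\le1\}$. For small $\lambda$ and $\mu$, this set lies in $\{|y|\le0.403\}$ and contains the desired set in its interior.

We check the hypothesis of Lemma 2(b). At boundary points with $|v|<1$, any input with $\dot V<0$ works. If $v=1$ and $v+3s>0$, a large negative input works. If $v=1$ and $v+3s\le0$, the second case and compactness give $L_fV<0$ for small $\mu$, so a small negative input works. The face $v=-1$ is symmetric. ∎

## VI. Examples

In each example we choose $\beta$ first, then $\omega$ as in Theorem 1, and finally $\lambda$ small. The support function of $\mathcal Z$ is
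$$
H(p)=\int_0^\infty\Big|\sum_j\varphi_j(t)\Big|\,dt,\qquad \varphi_j(t)=\lambda\beta_je^{-\lambda\beta_jt}\langle p_j,e^{-i\omega_jt}\rangle.
$$
Averaging the cosine over its periods gives $\int_0^\infty|\varphi_j|=(2/\pi+O(\lambda))|p_j|$.

**Example 1 (Separated growth rates).** Take $\beta_j=\theta^{2(j-1)}$ with $\theta>0$ small. The intervals $I_j=\big(\theta/(\lambda\beta_j),\,1/(\theta\lambda\beta_j)\big)$ are disjoint. The integral of $|\varphi_j|$ outside $I_j$ is at most $(\theta+e^{-1/\theta})|p_j|\le2\theta|p_j|$. Therefore
$$
\sum_j\int_0^\infty|\varphi_j|-4\theta\sum_j|p_j|\ \le\ H(p)\ \le\ \sum_j\int_0^\infty|\varphi_j|.
$$
Thus $\mathcal Z$ tends to the polydisc $\{\max_j|y_j|\le2/\pi\}$ as $\theta,\lambda\to0$.

A polydisc of radius $\rho$ has volume $(\pi\rho^2)^k$, whereas $\{\sum_j|y_j|\le\rho\}$ has volume $(2\pi\rho^2)^k/(2k)!$. The second alternative in (5) contributes $O(\varepsilon^2)$ to the volume within the box. Moreover, (5) excludes the point $y=\frac2{\pi k}(1,\dots,1)$ once $\varepsilon\le2/(\pi k)$. Combining these facts with Theorem 2 proves the following.

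**Corollary 1.** *For every $k\ge1$ and $\varepsilon>0$, there is a controllable single-input linear system with $2k+1$ states and a box as its safe set such that*
$$
\Big(\frac\pi4\Big)^{2k}\frac{2^k}{(2k)!}-\varepsilon\ \le\ \sup_{\mathcal C}\frac{\operatorname{vol}\mathcal C}{\operatorname{vol}\mathcal K}\ \le\ \frac{2^k}{(2k)!}+\varepsilon.
$$
*The supremum is over all sets certified by a quadratic CLF with any barrier. The supremum of the factors $\alpha$ for which such a set contains $\alpha\mathcal K$ lies between $\pi/(4k)-\varepsilon$ and $1/k+\varepsilon$.*

With 5, 7, 9, and 11 states, the upper volume bounds are $1/6$, $1/90$, $1/2520$, and $1/113400$, each up to $\varepsilon$. By Proposition 1, both suprema equal 1 for softmax barriers with unrestricted CLFs.

**Example 2 (Equal growth rates).** Take all $\beta_j=1$. By Cauchy–Schwarz,
$$
H(p)^2\le\lambda\int_0^\infty e^{-\lambda t}\langle p,e^{-t\Omega}\beta\rangle^2\,dt.
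$$
This quadratic form in $p$ tends to $|p|^2/2$ as $\lambda\to0$. So $\mathcal Z\subseteq\{|y|\le0.71\}$ for small $\lambda$, and Theorem 3 certifies $0.56\,\mathcal K$ with a quartic CLF, for every $k$.

Theorem 3 also shows that $\mathcal Z\supseteq\{|y|\le0.4\}$. Hence $(1.6/\sqrt k)\mathcal K$ contains a state with $y=(0.64/k)(1,\dots,1)$. Since $0.64>2/\pi$, Theorem 1 with $\varepsilon=0.64/k$ excludes this state. No quadratic CLF can certify a set containing $(1.6/\sqrt k)\mathcal K$.

**Example 3 (Two unactuated directions).** Take $k=1$, $\beta_1=\omega_1=1$, and $\varepsilon=1/2$. We may assume that $\delta\le0.1$ in Theorem 1. As $\lambda\to0$, the set $\mathcal Z$ tends to the disc of radius $2/\pi$, while $\delta$ stays fixed. Proposition 1 therefore gives a strict softmax CBF whose sublevel set contains a state with $|y|>2/\pi-\delta$. By Theorem 1, this convex barrier has no strictly compatible quadratic CLF. So Proposition 2 does not extend to $\dim y=2$.

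## VII. Conclusions

For linear systems with at most one unactuated direction, every convex strict barrier can be patched to a quadratic CLF. With more unactuated directions, the quadratic CLF can be the limiting component. On the oscillator systems studied here, it can cost a factorial share of the safe stabilization region, and no choice of cuts, temperature, or barrier template recovers that share. For equal growth rates, a quartic CLF already certifies a dimension-independent multiple of the region. It remains open to quantify the threshold on $\lambda$, to close the gap between $1/2$ and $2/\pi$, and to decide whether one fixed polynomial degree suffices for arbitrary growth rates.

## References

[1] E. D. Sontag, "A 'universal' construction of Artstein's theorem on nonlinear stabilization," *Systems & Control Letters*, 13(2):117–123, 1989.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Automatic Control*, 62(8):3861–3876, 2017.

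[3] P. Mestres and J. Cortés, "Converse theorems for certificates of safety and stability," arXiv:2406.14823.

[4] T. Quartz, M. Fitzsimmons, and J. Liu, "A converse control Lyapunov theorem for joint safety and stability," arXiv:2509.12182.

[5] B. Wang and M. Krstić, "Construction of control Lyapunov-barrier functions from CLF-CBF pairs," arXiv:2609.11746.

[6] J. Liu and M. Fitzsimmons, "Computing control Lyapunov-barrier functions: Softmax relaxation and smooth patching with formal guarantees," arXiv:2510.02223.

[7] H. Dai, C. Jiang, H. Zhang, and A. Clark, "Verification and synthesis of compatible control Lyapunov and control barrier functions," in *Proc. IEEE CDC*, pp. 8178–8185, 2024.

[8] T. Hu and Z. Lin, "Exact characterization of invariant ellipsoids for single input linear systems subject to actuator saturation," *IEEE Trans. Automatic Control*, 47(1):164–169, 2002.

[9] T. Hu and Z. Lin, *Control Systems with Actuator Saturation: Analysis and Design*. Birkhäuser, 2001.

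[10] F. Blanchini and S. Miani, *Set-Theoretic Methods in Control*, 2nd ed. Birkhäuser, 2015.

[11] B. Berger, "The fourth moment method," *SIAM J. Computing*, 26(4):1188–1207, 1997.
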